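# A Short Proof of the Smoothing Bound for the Support Kernel Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The support kernel machine (SKM) learns a combination of kernels by minimizing a non-smooth convex function. Bach, Lanckriet and Jordan (2004a) proved that an approximate solution of its Moreau-Yosida regularization approximately solves the SKM itself, with tolerances known in advance. We give a shorter proof of this theorem. The amount by which a selected kernel fails to be active is controlled by a single term of a nonnegative sum, and the approximate KKT conditions bound the whole sum. This observation replaces four steps of the original argument, one of which was incompletely justified. It also removes the upper limit on the input tolerance and gives a smaller bound, which is optimal to first order in the amount of smoothing.

## 1 Introduction

Learning a conic combination of kernels for the support vector machine (SVM) is a convex problem (Lanckriet et al., 2004). Its objective is a maximum of quadratic functions, on which sequential minimal optimization (SMO) can stall. Bach et al. (2004a,b) therefore run SMO on a Moreau-Yosida (MY) regularization of the problem. Their main theorem (2004a, Theorem 1) converts the stopping criterion of the smooth problem into a stopping criterion for the non-smooth one.

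Smooth formulations of kernel learning have since been developed through proximal minimization (Suzuki and Tomioka, 2009), elastic-net penalties (Kloft et al., 2010) and $p$-norm penalties (Vishwanathan et al., 2010). These papers pursue other algorithms and guarantees. The only earlier proof of the conversion theorem that we know is in Appendix D of Bach et al. (2004a).

The theorem makes two assertions: every kernel with positive weight is nearly active, and normalizing the weights changes the gradient only slightly. The first is the more delicate, because its tolerance must not depend on the kernel matrices. In this paper we show that it follows in one line once the KKT conditions are multiplied by the dual vector $\alpha$. That multiplication is classical. For the hard-margin SVM it gives $\|w\|_2^2=\sum_i\alpha_i$, an identity that Meyer and Honorio (2019, Lemma 1) use to study sums of kernels. Our contribution is to bound the activity gap directly by one term of the resulting sum. For the second assertion we use a condensed form of the estimate of Bach et al. (2004a), to whom the formulation and the kernel weights are also due.

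Section 2 sets out the optimality conditions. Section 3 states the theorem and compares the two proofs, and Section 4 shows that the constants are sharp to first order. Appendix A derives the gradient of the smooth objective from its definition, and Appendix B proves the theorem. No result of Bach et al. is assumed.

## 2 Optimality conditions

In this section we fix notation and say what it means to solve the SKM approximately.

### 2.1 Support kernel machine

The data are labels $y\in\{-1,1\}^n$, symmetric positive semidefinite matrices $K_1,\dots,K_m\in\mathbb R^{n\times n}$, and positive numbers $C,d_1,\dots,d_m$. Write $e$ for the all-ones vector, $D(y)=\operatorname{diag}(y)$, and

$$
Q_j=D(y)K_jD(y),\qquad \gamma_j(\alpha)=\frac{(\alpha^\top Q_j\alpha)^{1/2}}{d_j},\qquad J_j(\alpha)=\tfrac12\gamma_j(\alpha)^2-e^\top\alpha .
$$

A vector $\alpha$ is *feasible* if $0\leqslant\alpha\leqslant C$ and $\alpha^\top y=0$. In dual form, the SKM minimizes $J=\max_jJ_j$ over feasible vectors. We omit the argument $\alpha$ when it is fixed. For kernel weights $\theta\in\mathbb R^m$ we put

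$$
g(\theta)=\sum_j\theta_jQ_j\alpha-e .
$$

### 2.2 Approximate optimality

Let $\alpha$ be feasible. A vector $g\in\mathbb R^n$ satisfies the *$\varepsilon$-KKT conditions* at $\alpha$ if there are $z\in\mathbb R^n$ and $b\in\mathbb R$ such that

$$
z_i\geqslant0\ \text{ if }\alpha_i<C,\qquad z_i\leqslant0\ \text{ if }\alpha_i>0,\qquad \|g-z+by\|_\infty\leqslant\varepsilon. \tag{1}
$$

The pair $(\alpha,\theta)$ is *$(\varepsilon_1,\varepsilon_2)$-optimal* for the SKM if $\theta\geqslant0$, $\sum_jd_j^2\theta_j=1$, and

- (i) $J(\alpha)-J_j(\alpha)\leqslant\varepsilon_1$ whenever $\theta_j>0$;
- (ii) $g(\theta)$ satisfies the $\varepsilon_2$-KKT conditions at $\alpha$.

With $\nu=D(y)z$, this is criterion $(OPT_3)$ of Bach et al. (2004a).[1] It implies their criterion $(OPT_2)$, which asks for an $\varepsilon_1$-subgradient of $J$ satisfying the $\varepsilon_2$-KKT conditions. Indeed, by (i) and the convexity of each $J_j$, for every $\alpha'$,

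$$
J(\alpha')\geqslant\sum_jd_j^2\theta_jJ_j(\alpha')\geqslant J(\alpha)-\varepsilon_1+g(\theta)^\top(\alpha'-\alpha).
$$

[1] We correct two misprints. The report prints the same index set for $\nu_i\geqslant0$ and for $\nu_i\leqslant0$. The second set should be $I_M\cup I_{0-}\cup I_{C+}$, as its conditions $(OPT_0)$, $(OPT_4)$ and $(OPT_6)$ show. Also, the first of the two expressions for $g$ in $(OPT_3)$ omits the kernel weights.

## 3 Regularized support kernel machine

### 3.1 Dual objective and kernel weights

Given smoothing parameters $a_1,\dots,a_m>0$, the MY-regularized SKM replaces $J$ by

$$
G(\alpha)=\min_{t\geqslant0,\ \mu_j\geqslant d_j\gamma_j(\alpha)}\Big\{\tfrac12t^2+\tfrac12\sum_j\frac{(\mu_j-td_j)^2}{a_j^2}-e^\top\alpha\Big\}.
$$

A feasible $\alpha$ is *$\varepsilon$-optimal* for this problem if $\nabla G(\alpha)$ satisfies (1). This is criterion $(OPT_5)$ of the report.

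Let $\gamma=\gamma(\alpha)$ be the minimizing value of $t$. It acts as a threshold that selects kernels. Define

$$
\eta_j=\frac{\gamma_j-\gamma}{a_j^2\,\gamma_j},\qquad \tilde\eta_j=\frac{\gamma_j-\gamma}{a_j^2\,\gamma}\qquad\text{if }\gamma_j>\gamma, \tag{2}
$$

and $\eta_j=\tilde\eta_j=0$ otherwise. There is one exceptional case. We have $\gamma=0$ exactly when all the $\gamma_j$ vanish, and the formulas of Bach et al. are then undefined. In that case we keep $\eta=0$ and let $\tilde\eta$ be any nonnegative vector with $\sum_jd_j^2\tilde\eta_j=1$.

Differentiating in $\alpha$ and in $t$ (see Appendix A) gives

$$
\nabla G(\alpha)=g(\eta),\qquad \sum_jd_j^2\tilde\eta_j=1. \tag{3}
$$

### 3.2 Theoretical bounds

Put $\rho=\max_j a_j^2/d_j^2$ and $M_j=\max_u\sum_v|(K_j)_{uv}|$. The following theorem is proved in Appendix B.

**Theorem 1** *For every $\varepsilon\geqslant0$ and every $\varepsilon$-optimal $\alpha$ for the MY-regularized SKM, the pair $(\alpha,\tilde\eta(\alpha))$ is $(\varepsilon_1,\varepsilon_2)$-optimal for the SKM, where*

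$$
\varepsilon_1=(1+\varepsilon)\,nC\rho,\qquad \varepsilon_2=\varepsilon+C\max_j\frac{a_j^2M_j}{d_j^4}.
$$

Theorem 1 of Bach et al. (2004a) assumes $0<\varepsilon<1$. It has the same weights and the same $\varepsilon_2$, with $\varepsilon_1=(2+\rho)nC\rho$. Since $1+\varepsilon<2+\rho$ in that range, their theorem follows in full.

Taking $\varepsilon=\varepsilon_2/2$ and bounding each $a_j$ by $\|a\|_\infty$ gives a rule for choosing the smoothing parameters.

**Corollary 2** *Fix target tolerances $\varepsilon_1,\varepsilon_2>0$, and suppose that*

$$
\|a\|_\infty^2\leqslant\min\Big\{\frac{\varepsilon_1\min_jd_j^2}{(1+\varepsilon_2/2)\,nC},\ \frac{\varepsilon_2}{2C\max_j(M_j/d_j^4)}\Big\},
$$

*where the second entry is $+\infty$ if all the $M_j$ vanish. Then every $\varepsilon_2/2$-optimal $\alpha$ for the MY-regularized SKM yields an $(\varepsilon_1,\varepsilon_2)$-optimal pair $(\alpha,\tilde\eta(\alpha))$ for the SKM.*

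The original corollary has $1+(1+\varepsilon_1/(nC))^{1/2}$ in place of $1+\varepsilon_2/2$. For small tolerances, our first entry is thus about twice as large.

### 3.3 Comparison with the original proof

Bach et al. (2004a) establish (i) in four steps:

- (a) the stationarity equation for $\gamma$ gives $\max_j\gamma_j\leqslant(1+\rho)\gamma$;
- (b) hence the gap in (i) is at most $\frac12\rho(2+\rho)\gamma^2$;
- (c) an $\varepsilon$-optimal point satisfies $G(\alpha)\leqslant G(0)=0$;
- (d) hence $\gamma^2\leqslant2nC$.

The reason offered for (c) is that $0$ is not $\varepsilon$-optimal. This alone does not suffice, even for a smooth convex function. For example, $f(x)=\exp(-(1+\varepsilon)x)-1+\varepsilon x$ has $f'(0)=-1$, yet all large $x$ satisfy both $|f'(x)|\leqslant\varepsilon$ and $f(x)>f(0)$.

Claim (c) is nevertheless true. Multiplying the KKT conditions by $\alpha$ gives $\alpha^\top\nabla G(\alpha)\leqslant\varepsilon e^\top\alpha$. Since $G(\alpha)+e^\top\alpha$ is homogeneous of degree two, Euler's identity then gives $2G(\alpha)\leqslant(\varepsilon-1)e^\top\alpha\leqslant0$.

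Our proof passes from the first inequality of this repair directly to (i), and uses none of (a)–(d). It never estimates the threshold $\gamma$ or compares values of $G$. The stationarity equation for $\gamma$ enters only through the identities (3).

## 4 Sharpness of the constants

The following example is not needed for the proof. Take $n$ even, $e^\top y=0$, $m=2$, $d_j=1$, $a_j^2=\rho$ and $\alpha=Ce$. For $0<\delta<1/2$, let

$$
p=(1-\delta,\delta),\qquad \lambda=\frac{1+\varepsilon}{C(1+\rho\|p\|_2^2)},\qquad K_j=\lambda(1+\rho p_j)^2I .
$$

Then $\gamma_j=(1+\rho p_j)C\sqrt{\lambda n}$, and the derivative (4) below vanishes at $\gamma=C\sqrt{\lambda n}$. It follows that $\tilde\eta=p$, $\eta_j=p_j/(1+\rho p_j)$ and $\nabla G(\alpha)=\varepsilon e$. Thus $\alpha$ is $\varepsilon$-optimal and both kernels have positive weight.

As $\delta\to0$, the gap $J-J_2$ tends to $(1+\varepsilon)nC\rho\,\frac{2+\rho}{2+2\rho}$. Also $g(\tilde\eta)=ce$ for a scalar $c$ that tends to $\varepsilon+(1+\varepsilon)\rho$. Condition (ii) requires a tolerance of at least $c$, because the entries of $ce-z+by$ have mean at least $c$ when $z\leqslant0$. The value of $\varepsilon_2$ in Theorem 1 tends to $\varepsilon+(1+\varepsilon)\rho(1+\rho)$.

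In the limit, therefore, both $\varepsilon_1$ and $\varepsilon_2-\varepsilon$ are within a factor $1+\rho$ of the smallest values for which (i) and (ii) hold. Neither can be multiplied by an absolute constant smaller than one.

## 5 Conclusion

The smoothing bound for the SKM follows from one inner product with the KKT conditions and two elementary estimates on the kernel weights. The argument applies to every approximately optimal point, however it was computed. It gives an activity tolerance that is linear in $\rho$ and has the best possible leading constant.

## Appendix A. Gradient of $G(\alpha)$

We verify (3) by a standard envelope argument. The identities themselves appear in Appendix C of Bach et al. (2004a).

Write $s_+=\max(s,0)$. The best choice of $\mu_j$ in the definition of $G$ is $d_j\max(\gamma_j,t)$. Hence $G(\alpha)=\min_{t\geqslant0}\Phi(\alpha,t)$, where

$$
\Phi(\alpha,t)=\tfrac12t^2+\tfrac12\sum_j\frac{d_j^2}{a_j^2}\big(\gamma_j(\alpha)-t\big)_+^2-e^\top\alpha .
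$$

The function $\Phi$ is convex on $\mathbb R^n\times\mathbb R$, because each $\gamma_j$ is a seminorm and $s\mapsto s_+^2$ is convex and nondecreasing. Its derivative

$$
\partial_t\Phi=t-\sum_j\frac{d_j^2}{a_j^2}(\gamma_j-t)_+ \tag{4}
$$

is continuous and strictly increasing in $t$, nonpositive at $t=0$, and positive for large $t$. So $\gamma$ is its unique zero, and $\gamma=0$ exactly when all the $\gamma_j$ vanish. If $\gamma>0$, dividing $\partial_t\Phi(\alpha,\gamma)=0$ by $\gamma$ gives $\sum_jd_j^2\tilde\eta_j=1$. If $\gamma=0$, this holds by definition.

Next, $\Phi$ is differentiable at $(\alpha,\gamma)$ with gradient $(g(\eta),0)$. For a term with $\gamma_j(\alpha)>0$, apply the chain rule with $\nabla\gamma_j=Q_j\alpha/(d_j^2\gamma_j)$. A term with $\gamma_j(\alpha)=0$ is $O(\|h\|^2+s^2)$ at $(\alpha+h,\gamma+s)$, so its gradient is zero. The convex function $\Phi$ lies above its tangent plane, and therefore

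$$
G(\alpha)+g(\eta)^\top h\ \leqslant\ G(\alpha+h)\ \leqslant\ \Phi(\alpha+h,\gamma)=G(\alpha)+g(\eta)^\top h+o(\|h\|).
$$

Thus $G$ is differentiable and $\nabla G(\alpha)=g(\eta)$.

## Appendix B. Proof of Theorem 1

The weights $\tilde\eta$ are nonnegative and, by (3), normalized. By hypothesis, $g(\eta)$ satisfies (1) for some $z$ and $b$. If $\gamma=0$, then every $Q_j\alpha$ vanishes, so the $J_j(\alpha)$ are all equal and $g(\tilde\eta)=g(\eta)$. Both conditions are then immediate, and we may assume $\gamma>0$.

**Condition (i).** Since $\alpha^\top z\leqslant0$ and $\alpha^\top y=0$, we have $\alpha^\top g(\eta)\leqslant\alpha^\top(g(\eta)-z+by)\leqslant\varepsilon e^\top\alpha$. That is,

$$
\sum_k\eta_k\,\alpha^\top Q_k\alpha\leqslant(1+\varepsilon)\,e^\top\alpha\leqslant(1+\varepsilon)\,nC, \tag{5}
$$

and every term on the left is nonnegative. Suppose $\tilde\eta_j>0$, and choose $k$ with $J_k=J$. Then $\gamma_k\geqslant\gamma_j>\gamma$, so (2) and (5) give

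$$
J-J_j=\frac{\gamma_k+\gamma_j}{2}\,(\gamma_k-\gamma_j)\leqslant\gamma_k(\gamma_k-\gamma)=\frac{a_k^2}{d_k^2}\,\eta_k\,\alpha^\top Q_k\alpha\leqslant(1+\varepsilon)\,nC\rho .
$$

**Condition (ii).** By (2), $0\leqslant\tilde\eta_j-\eta_j=a_j^2\eta_j\tilde\eta_j\leqslant a_j^2\tilde\eta_j^2$. Also $\|Q_j\alpha\|_\infty\leqslant CM_j$, and the nonnegative numbers $d_j^2\tilde\eta_j$ sum to one. Hence

$$
\|g(\tilde\eta)-g(\eta)\|_\infty\leqslant C\sum_j\frac{a_j^2M_j}{d_j^4}\,(d_j^2\tilde\eta_j)^2\leqslant C\max_j\frac{a_j^2M_j}{d_j^4}.
$$

So $g(\tilde\eta)$ satisfies (1) with the same $z$ and $b$ and with tolerance $\varepsilon_2$. ∎
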